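# POLYLOGARITHMIC COMPLEXITY OF BOX-CONSTRAINED PARABOLIC OPTIMAL CONTROL WITH OBSERVED ACTUATORS, UNIFORMLY IN THE REGULARIZATION PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-quadratic tracking problems for symmetric parabolic equations with finitely many controls and constant control bounds. The desired state is analytic in time. The actuators are slightly more regular than $L^2$ and linearly independent on the observation region. We prove that the optimal control is approximated within $\varepsilon$ in $L^2$ by a piecewise polynomial with $O(\log^c(1/\varepsilon))$ coefficients, uniformly in the regularization parameter $\lambda\in[0,1]$. This includes the unregularized problem with its bang-bang and singular arcs, and nothing is assumed about the switching structure. As a consequence, the regularization error in the control is $O(\lambda^{1/4})$ up to logarithms. For affinely parametrized problems, such an approximation can be computed online in a number of real arithmetic operations that is polylogarithmic in $1/\varepsilon$ and independent of $\lambda$.

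## Introduction

A parabolic optimal control problem often has to be solved many times, for varying material data, targets and controller settings. The reduced basis method removes the dimension of the spatial discretization from the cost of these solves. Kärcher and Grepl [10] developed such a method, with rigorous error bounds, for finitely many time-dependent controls subject to box constraints. They also treat the regularization parameter $\lambda$ as an online parameter, so that the controller can be tuned in real time.

Two sources of complexity remain in [10]. The control is not reduced in time, so the online cost grows with the number of time steps. Moreover, the bound for the control error contains the factor $1/\lambda$. The two difficulties interact. As $\lambda\to0$, the control develops layers and jumps at unknown times, and singular arcs appear on which the projection formula no longer determines it.

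We show that neither difficulty is intrinsic when the actuators are seen by the observation. We assume a symmetric operator, constant bounds, no terminal cost, a time-analytic target, and actuators of positive regularity that are linearly independent on the observation region. Under these assumptions we obtain three results, with constants independent of $\lambda\in[0,1]$.

1. The optimal control is within $\varepsilon$ of a piecewise polynomial with polylogarithmically many coefficients (Theorem 2.1).
2. The regularized controls converge with order $1/4$, and the states with order $3/4$, up to logarithms (Corollary 2.8).
3. An $\varepsilon$-accurate control can be computed at polylogarithmic cost (Theorem 3.1). For affinely parametrized problems this holds for the entire online stage (Corollary 3.3).

Standard time discretizations of control constrained parabolic problems converge at algebraic rates, see [11] for fixed $\lambda>0$. For $\lambda\to0$, rates for the control are usually derived from source conditions or from measure conditions on the unknown adjoint [4, 16]. Exponential convergence of $hp$ time stepping is classical for the state equation [15]. With control constraints, $hp$ estimates are known for elliptic boundary control with finitely many switching points [17], and for ordinary differential equations with solutions that are smooth on each mesh interval [8]. Both require strong convexity in the control, as does the classical theory of finitely many switchings in finite dimensions [1]. The control space reduction of [9] concerns unconstrained problems. We know of no published exponential rate for parabolic problems that is uniform in $\lambda$ or that covers singular arcs.

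We use Goh's transformation [6], weighted Fekete points [13], and a quadratic growth argument familiar from obstacle problems. The algorithm alternates error reduction and coarsening as in [2]. The main new steps are a *relative* polynomial approximation lemma for nonlocal equations and a convexity argument which, combined with it, removes one constraint at a time, uniformly in $\lambda$.

Section 1 states the problem and derives a second-order equation for the switching function. Section 2 contains the approximation theorem, and Section 3 the algorithm and its offline-online form. Section 4 records the limitations. Two longer proofs are given in Appendix A.

## 1. Optimal Control Problem

### 1.1. Preliminaries

Let $\Omega$ be a bounded Lipschitz domain and $D\subset\Omega$ a measurable set. Let $Y$ be a closed subspace of $H^1(\Omega)$, either the exact space or a finite element space, and let $H$ be its closure in $L^2(\Omega)$. A symmetric, continuous and coercive form $a$ on $Y$ defines a positive self-adjoint operator $A$ in $H$.

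Given actuators $b_1,\dots,b_m\in H$, we put $B\xi=\sum_i\xi_ib_i$. We write $(\cdot,\cdot)_D$ for the inner product of $L^2(D)$, extended bilinearly to complex functions. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ denotes $L^2$ norms.

### 1.2. General Problem Statement

For $\lambda\in[0,1]$ and constant vectors $u_a,u_b\in\mathbb R^m$ we consider
$$
\min\ \frac12\int_0^T\|y-y_d\|_{L^2(D)}^2\,dt+\frac\lambda2\|u\|^2
\quad\text{s.t.}\quad y'+Ay=Bu,\quad y(0)=0,\quad u_a\le u(t)\le u_b. \tag{P$_\lambda$}
$$
This is the time-continuous problem of [10] with $\sigma_1=1$, $\sigma_2=0$ and $u_d=0$. We make the following assumptions for some $M\ge1$ and $\gamma\in(0,1)$.

**(A1)** We have $|u_a|,|u_b|\le M$ and $u_{b,i}-u_{a,i}\ge1/M$. The function $y_d:[0,T]\to L^2(D)$ extends holomorphically to the complex $1/M$-neighbourhood of $[0,T]$, with norm at most $M$.

**(A2)** We have $\|b_i\|+\|A^{1-\gamma}b_i\|\le M$.

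**(A3)** The matrix $G=((b_i,b_j)_D)_{i,j}$ satisfies $G\ge M^{-1}\mathrm{Id}$.

If $H_0^1(\Omega)\subset Y$, characteristic functions of Lipschitz subdomains satisfy (A2) for $\gamma>3/4$. Disjoint heaters satisfy (A3) if each meets $D$ in a set of positive measure. In the language of singular control, (A3) is a strict Kelley condition. The matrix $G$ need not be diagonal.

Constants $C$ depend only on $M,\gamma,T,m$, and exponents $c$ only on $\gamma,m$. Both may change from line to line. For $\varepsilon\in(0,1/2]$ we put $L=\lceil\log(1/\varepsilon)\rceil$.

### 1.3. Optimality System

Let $\zeta(t)=-Ae^{-tA}B$, with columns $\zeta_i$. By the spectral theorem, $\zeta$ is holomorphic for $\operatorname{Re}t>0$ and
$$
\|\zeta(t)\|\le C(\operatorname{Re}t)^{-\gamma}. \tag{1.1}
$$
In terms of Goh's variable $x(t)=\int_0^tu$, the state is $y=Bx+\zeta*x$. Put $\mathcal Sx=(Bx+\zeta*x)|_D$. Then
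$$
C^{-1}\|x\|\le\|\mathcal Sx\|\le C\|x\|\qquad\text{for all }x\in L^2(0,T;\mathbb R^m). \tag{1.2}
$$
For the lower bound, test $\mathcal Sx$ with the $b_i$. This gives $Gx$ plus a Volterra convolution, whose norm is at most $1/(2M)$ in a suitable exponentially weighted $L^2$ space.

We have $\mathcal S^*\mathcal S=G+\mathcal K$, where $\mathcal K$ has the kernel
$$
k_{ij}(t,s)=(b_i,\zeta_j(t-s))_D+\int_t^T(\zeta_i(r-t),\zeta_j(r-s))_D\,dr\quad(t>s),\qquad k(s,t)=k(t,s)^\top. \tag{1.3}
$$

By (1.2), problem (P$_\lambda$) has a unique solution $u_\lambda$, also for $\lambda=0$. We denote its primitive by $x_\lambda$ and its state by $y_\lambda$. Adding the variational inequalities for two parameters gives
$$
\|\mathcal S(x_\lambda-x_{\lambda'})\|^2+\lambda\|u_\lambda-u_{\lambda'}\|^2\le(\lambda'-\lambda)(u_{\lambda'},u_\lambda-u_{\lambda'}). \tag{1.4}
$$
Hence $\|x_\lambda-x_{\lambda'}\|\le C|\lambda-\lambda'|^{1/2}$, and $u_\lambda\rightharpoonup u_0$ as $\lambda\to0$. Taking $\lambda'=0$ in (1.4) shows that this convergence is strong.

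Now let $\lambda>0$, and let $\Pi$ be the projection onto the box $[u_a,u_b]$. With $e=y_d-\mathcal Sx_\lambda$, the optimality condition reads
$$
u_\lambda=\Pi\varphi,\qquad \lambda\varphi_i(t)=\int_t^T(e^{-(r-t)A}b_i,e(r))_D\,dr .
$$
Differentiation gives $\lambda\varphi'=-\mathcal S^*e$, so that $|\varphi|+|\varphi'|\le C/\lambda$. Since $e'=y_d'-\mathcal Su_\lambda$ is bounded, we may differentiate again and obtain
$$
\lambda\varphi''=Gu_\lambda+\mathcal Ku_\lambda-F_0,\qquad F_{0,i}(t)=(\mathcal S^*y_d')_i(t)-(\zeta_i(T-t),e(T))_D. \tag{1.5}
$$
In particular, $\varphi\in W^{2,\infty}$ on compact subintervals of $[0,T)$.

## 2. Approximation of the Optimal Control

Our main result is the following.

**Theorem 2.1.** *Assume (A1)–(A3). For every $\lambda\in[0,1]$ and $\varepsilon\in(0,1/2]$ there is a piecewise polynomial $v$, of degree at most $CL$ and with at most $CL^c$ pieces, such that $\|u_\lambda-v\|\le\varepsilon$.*

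The admissible control $\Pi v$ satisfies the same error bound.

For the proof we fix $\lambda>0$ and a number $\eta>0$ that is sufficiently small in terms of $M,\gamma,T,m$. We put
$$
n=\lceil\log^2(1/\eta)\rceil,\qquad \delta=\sqrt\lambda,\qquad\bar\delta=\max(\delta,\eta),\qquad E_\delta(t)=\delta^{-1}e^{-|t|/(\delta\sqrt M)}.
$$
A quantity is *moderate* if it is bounded by $\eta^{-c}$. A moderate quantity multiplied by $e^{-n/C}$ is smaller than any fixed power of $\eta$.

### 2.1. Holomorphic Kernels

Let $\Sigma=\{z:|\operatorname{Im}z|<n\operatorname{Re}z\}$. For $J=(\alpha,\beta)$, let $R_J=(\alpha+\Sigma)\cap(\beta-\Sigma)$ be the rhombus of slope $n$ over $J$. We consider integral operators on $J$ whose kernels extend holomorphically to $\{(t,s)\in R_J^2:t-s\in\pm\Sigma\}$. For such an operator put
$$
[\mathcal K]_J=|J|^{1-\gamma}\sup|\operatorname{Re}(t-s)|^\gamma\,|k(t,s)| .
$$
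The operator (1.3), restricted to $J$, satisfies $[\mathcal K]_J\le Cn|J|^{1-\gamma}$. To see this, integrate along the segment from $t$ to $T$ and use (1.1).

**Lemma 2.2.** *Let $\mathcal K_1,\mathcal K_2,\mathcal R$ be such operators, and let the kernel of $\mathcal R$ be bounded by $CE_\delta(\operatorname{Re}(t-s))$.*

*(a) If $F$ is holomorphic on $R_J$ and $|F|\le1$, then $\mathcal K_1F$ and $\mathcal RF$ extend holomorphically to $R_J$, with bounds $Cn[\mathcal K_1]_J$ and $Cn$.*

*(b) We have $[\mathcal K_1\mathcal K_2]_J\le Cn[\mathcal K_1]_J[\mathcal K_2]_J$ and $[\mathcal K_1\mathcal R]_J+[\mathcal R\mathcal K_1]_J\le Cn[\mathcal K_1]_J$.*

*(c) For $g\in L^\infty(J)$ we have $|\mathcal K_1g|\le C[\mathcal K_1]_J\|g\|_\infty$. If $g$ vanishes on a subinterval $I$, then $\mathcal K_1g$ extends holomorphically to $R_I$ with the same bound.*

*Proof.* In (a), integrate along the polygon $\alpha,t,\beta$. In (b), for $t-s\in\Sigma$, integrate along $\alpha,s,t,\beta$; the other case is symmetric. Since $\Sigma$ is a convex cone, the kernels are evaluated only in their domains, and the resulting integrals are holomorphic.

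On these paths $|dr|\le2n\,d\operatorname{Re}r$. The bounds therefore follow from the real inequalities
$$
\int_J|t-r|^{-\gamma}|r-s|^{-\gamma}dr\le C|J|^{1-\gamma}|t-s|^{-\gamma},\qquad E_\delta*|\cdot|^{-\gamma}\le C|\cdot|^{-\gamma}.
$$
For (c), note that $t-s\in\pm\Sigma$ whenever $t\in R_I$ and $s\in J\setminus I$. ∎

We shall also use the standard geometric mesh.

**Lemma 2.3.** *Fix $r\ge1$ and a positive slope. Every interval $I$ has a partition into $O(L)$ cells, the two outermost of length at most $\varepsilon^r|I|$, with the following property. If $F$ is holomorphic on the rhombus of this slope over $I$, then on every other cell its equidistant interpolant of degree $L$ has error at most $\varepsilon^r\sup|F|$.*

*Proof.* Let the length of each inner cell be a sufficiently small fixed multiple of its distance from $\partial I$, and apply Hermite's remainder formula. ∎

The next lemma handles the nonlocal term in (1.5). It requires no smoothness of the source $g$. Call a function $\psi$ *flat* on $I$ if
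$$
|\psi(t)-\psi(t')|\le \frac Cn\,(|\psi(t')|+\eta)\qquad\text{for all }t,t'\in I.
$$

**Lemma 2.4.** *Let $|J|\le1$, and let the continuous real vector function $\psi$ satisfy $\psi=F+\mathcal K_1g$ on $J$. Assume that $F$ is holomorphic and moderate on $R_J$, that $g$ is moderate, that $[\mathcal K_1]_J\le n^{-3}$, and that*
$$
|g(t)|\le C\Big(|\psi(t)|+\int_JE_\delta(t-s)|\psi(s)|\,ds+\eta\Big)\qquad\text{if }\operatorname{dist}(t,\partial J)\ge n\delta. \tag{2.1}
$$
*Then $J$ splits into at most $n^c$ intervals, each of which has length at most $n^c\bar\delta$ or is an interval on which $\psi$ is flat. The statement also holds with $\delta=0$, $\bar\delta=\eta$ and the integral omitted.*

The proof is given in Appendix A.1.

### 2.2. Almost Constant Forcing

We now study the local part of (1.5). If $N$ is convex, $\varphi\in W^{2,\infty}$ and $\xi(t)\in\partial N(\varphi(t))$ is measurable, then
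$$
(N\circ\varphi)''\ge\xi\cdot\varphi'' \tag{2.2}
$$
in the sense of distributions. This follows by applying the subgradient inequality to second differences.

Let $X$ be a product of at most $m$ closed intervals, possibly unbounded. A *threshold* is a pair $(i,\tau)$, where $\tau$ is a finite endpoint of the $i$th interval. It is *live* on $I$ if $\varphi_i-\tau$ takes both positive and negative values on $I$. From now on $G$ may also denote a principal submatrix of the matrix in (A3).

**Lemma 2.5.** *Let $|I|\le1$ and $\lambda\varphi''=G(v-h)$ on $I$, where $v=\Pi_X\varphi$. Suppose that, for a constant vector $\bar h$ and some $\sigma>0$,*
$$
|v-\bar h|\le C\sigma,\qquad|h-\bar h|\le C\sigma/n,\qquad\max_{(i,\tau)}|\bar h_i-\tau|\ge\sigma/C .
$$
*Then $I$ splits into at most $n$ intervals, each of which has length at most $C\bar\delta$ or has a threshold of $X$ that is not live on it.*

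*Proof.* By translation and scaling we may take $\bar h=0$ and $\sigma=1$. Fix a small constant $\vartheta$. There are at most $2m$ thresholds, so we can choose $\kappa\in\{\vartheta,\dots,\vartheta^{2m+1}\}$ such that no $|\tau|$ lies in $(\vartheta\kappa,\kappa]$. Call a threshold *near* if $|\tau|\le\vartheta\kappa$, and *far* otherwise. At least one threshold is far. Since $n$ is large, $|h|\le\vartheta\kappa$.

We claim that there are a set $Z$ of at most two points, and a possibly empty interval $I_0$ on which no far threshold is live, such that
$$
|\lambda\varphi(t)|\ge C^{-1}\operatorname{dist}(t,Z)^2\qquad\text{on }I\setminus I_0. \tag{2.3}
$$

*Case 1: some factor $X_i$ has distance greater than $\kappa$ from $0$.* Let $\chi=\pm\lambda(G^{-1}\varphi)_i$, with the sign chosen so that $\chi''=\pm(v_i-h_i)\ge\kappa/2$. Let $Z$ consist of the endpoints of $\{\chi\le0\}$, or of the minimum point of $\chi$ on $\bar I$ if that set is empty. Then $|\chi|\ge\frac\kappa4\operatorname{dist}(\cdot,Z)^2$. This gives (2.3) with $I_0=\emptyset$.

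*Case 2: every factor is within $\vartheta\kappa$ of $0$.* Move all near endpoints to $0$. This produces a box $X^\circ\ni0$, and $w=\Pi_{X^\circ}\varphi$ satisfies $|\lambda\varphi''-Gw|\le C\vartheta\kappa$. The function
$$
N(\varphi)=\max_{\xi\in X^\circ}\big(\xi\cdot\varphi-\tfrac12|\xi|^2\big)=w\cdot\varphi-\tfrac12|w|^2
$$
is convex with gradient $w$. It satisfies $N\ge|w|^2/2$, with equality unless $w$ attains a far endpoint. Hence $N\le\kappa^2/2$ holds exactly when $|w|\le\kappa$.

Put $\chi=\lambda(N\circ\varphi-\kappa^2/2)$. On $\{\chi>0\}$, inequality (2.2) gives, for small $\vartheta$,
$$
\chi''\ge w\cdot Gw-C\vartheta\kappa|w|\ge\kappa^2/(2M).
$$
Thus $I_0=\{\chi\le0\}$ is an interval, and no far endpoint is attained on it. With $Z$ defined as in Case 1, we have $\chi\ge C^{-1}\operatorname{dist}(\cdot,Z)^2$ outside $I_0$. Since $\chi\le C|\lambda\varphi|$, the claim follows.

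Now remove the $C\bar\delta$-neighbourhood of $Z$. Split the rest of $I\setminus I_0$ into $O(\log(1/\eta))$ intervals, each of length at most a small fixed multiple of its distance $d$ from $Z$. Since $|\lambda\varphi''|\le C$, on each such interval $\lambda\varphi$ differs from an affine function $\ell$ by a small multiple of $d^2$.

After at most $m^2$ further cuts, a fixed component $\ell_i$ has the largest modulus. By (2.3), $|\varphi_i|\ge d^2/(C\lambda)>\sup|v_i|$ there, provided the removed neighbourhood was large enough. So $\varphi_i$ stays beyond a finite endpoint of $X_i$, and that threshold is not live. ∎

### 2.3. Removal of a Threshold

We return to (1.5) and write $u=u_\lambda$. Let $c_0=6/(1-\gamma)$, and let $J\subset(0,T-\eta)$ have length at most $n^{-c_0}$.

A component without live threshold on $J$ either equals one bound throughout $J$ or is free, meaning $u_i=\varphi_i$. We discard the components of the first kind. Let $\mathbb F$ be the set of remaining free components, and $\mathbb S$ the set of components with a live threshold. For each $i\in\mathbb S$, translate $\varphi_i$ and $u_i$ so that one live threshold is $0$. Then (1.5) becomes
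$$
\lambda\varphi''=Gu-f,\qquad f=F-\mathcal Ku,\qquad u=\Pi_X\varphi\qquad\text{on }J. \tag{2.4}
$$
The finite endpoints of $X$ are exactly the live thresholds. The operator $\mathcal K$ now integrates over $J$ only, and $[\mathcal K]_J\le Cn^{-5}$. The function $F$ collects $F_0$, the contributions of the constants, and the sources outside $J$. By (A1), (1.1) and Lemma 2.2, it is holomorphic and moderate on $R_J$. Subvectors are extended by zero when convenient.

We call a subinterval $I\subset J$

- *negligible* if $|I|\le n^c\eta$;
- *good* if $u$ is within $C\eta$, on $I$, of a moderate holomorphic function on $R_I$;
- *reduced* if it has fewer live thresholds than $J$.

#### 2.3.1. *Intervals below the Layer Width*

**Lemma 2.6.** *If $\delta>\eta$ and $|J|\le\delta n^{-c_0}$, then $J$ splits into at most $n^c$ intervals, each negligible, good or reduced.*

*Proof.* Integrate (2.4) twice from the left endpoint. The operator $\mathcal V$ with kernel $(t-s)_+$ has $[\mathcal V]_J\le2n|J|^2$. We obtain
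$$
\varphi=F_1+\mathcal K_1u,\qquad \mathcal K_1=\lambda^{-1}\mathcal V(G+\mathcal K),\qquad[\mathcal K_1]_J\le Cn^{-11}.
$$
The function $F_1$ is moderate because $1/\lambda\le\eta^{-2}$. Insert $u=\varphi_{\mathbb F}+u_{\mathbb S}$ and sum a Neumann series by Lemma 2.2. This gives $\varphi=F_2+\mathcal K_2u_{\mathbb S}$, with bounds of the same form.

Let $\psi$ be the vector of all differences $\varphi_i-\tau$ for live thresholds $(i,\tau)$. Then $|u_{\mathbb S}|\le|\psi|$, so Lemma 2.4 applies with $\delta=0$. Consider an interval $I$ on which $\psi$ is flat. If $|\psi|\ge\eta$ at some point, the largest component at that point keeps its sign on $I$, and $I$ is reduced. Otherwise $|u_{\mathbb S}|\le\eta$ on $I$, and $I$ is good by Lemma 2.2(c). ∎

#### 2.3.2. *General Intervals*

**Lemma 2.7.** *Every $J$ as above splits into at most $n^c$ intervals, each of which is good, reduced, or of length at most $n^c\bar\delta$.*

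*Proof. Step 1: elimination of the free components.* Let $\mathcal R$ act on the $\mathbb F$-components by convolution over $J$ with
$$
(2\delta)^{-1}G_{\mathbb{FF}}^{-1/2}\exp\big(-G_{\mathbb{FF}}^{1/2}|t|/\delta\big).
$$
This is the fundamental solution of $-\lambda\partial_t^2+G_{\mathbb{FF}}$. Put $\tilde\varphi=\varphi-\mathcal Rf$ and $v=u-\mathcal Rf$, which leaves the $\mathbb S$-components unchanged. Then $v$ is moderate, and
$$
\lambda\tilde\varphi''=Gv-\psi,\qquad v=\Pi_X\tilde\varphi,\qquad\psi=(f-G\mathcal Rf)_{\mathbb S}. \tag{2.5}
$$
Moreover $(\mathrm{Id}+\mathcal K\mathcal R)f=F-\mathcal Kv$. A Neumann series and Lemma 2.2 give
$$
\psi=F_1+\mathcal K_1v,\qquad u=F_2+\mathcal K_2v+v, \tag{2.6}
$$
where $F_1,F_2$ are holomorphic and moderate, and $[\mathcal K_1]_J+[\mathcal K_2]_J\le Cn^{-4}$.

*Step 2: a pointwise bound.* Put $\sigma_0=1$ if some component has two live thresholds, and $\sigma_0=0$ otherwise. The components of $v$ with two live thresholds are bounded by $C\sigma_0$.

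The remaining factors of $X$ form a cone. The norm $\rho$ of the corresponding subvector $\hat v$ is therefore a convex function of $\tilde\varphi$. It has the subgradient $\hat v/\rho$ where $\rho>0$, and the subgradient $0$ where $\rho=0$. By (2.2), (2.5) and (A3),
$$
-\lambda\rho''+\rho/M\le|\psi|+C\sigma_0 .
$$
On any subinterval $I\subset J$, the comparison principle yields
$$
|v(t)|\le C\Big(\int_IE_\delta(t-s)|\psi(s)|\,ds+\sigma_0+\eta\Big)\qquad\text{if }\operatorname{dist}(t,\partial I)\ge n\delta. \tag{2.7}
$$
Indeed, the moderate boundary values are damped by $e^{-n/\sqrt M}$.

*Step 3: the partition.* By (2.6) and (2.7), Lemma 2.4 applies to the vector $(\psi,\sigma_0)$ with $g=v$. Take an interval on which this vector is flat. Let $\bar\psi$ be a value of $\psi$ on it, and put $\sigma=|\bar\psi|+\sigma_0$. Remove end pieces of length $n\delta$ and call the remainder $I$. By (2.7), $|v|\le C(\sigma+\eta)$ on $I$.

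If $\sigma\le\eta$, then $I$ is good by (2.6) and Lemma 2.2(c).

If $\sigma>\eta$, apply Lemma 2.5 to (2.5) with $h=G^{-1}\psi$ and $\bar h=G^{-1}\bar\psi$. Its first two hypotheses follow from the bound on $v$ and from flatness. For the third, $\bar\psi_{\mathbb F}=0$ gives $\bar h_{\mathbb S}=(G^{-1})_{\mathbb{SS}}\bar\psi_{\mathbb S}$. Hence one of the thresholds at $0$ has distance at least $|\bar\psi|/C$ from the corresponding $\bar h_i$. If $\sigma_0=1$, then (A1) also provides a threshold at distance at least $1/(2M)$. Lemma 2.5 now splits $I$ into intervals that are reduced or have length at most $C\bar\delta$. ∎

### 2.4. Proof of the Main Result and Regularization Error

*Proof of Theorem 2.1.* We may assume that $\varepsilon$ is small. Let $\lambda>0$ and $\eta=\varepsilon^3$, so that $n\le CL^2$. Cut $(0,T-\eta)$ into $O(n^{c_0})$ intervals of length at most $n^{-c_0}$, and apply Lemma 2.7 to each.

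The resulting intervals of length at most $n^c\bar\delta$ are negligible if $\delta\le\eta$. Otherwise we cut each of them into at most $n^c$ intervals to which Lemma 2.6 applies. Every interval is now negligible, good or reduced. We repeat the procedure on the reduced ones. There are $2m$ thresholds, so after at most $2m+1$ rounds we have at most $n^c$ intervals, all negligible or good.

On each good interval, approximate the holomorphic function by Lemma 2.3, with $r$ large. Set $v=0$ on the outermost cells, on the negligible intervals and on $(T-\eta,T)$. Since $u$ is bounded, $\|u-v\|^2\le Cn^c\eta\le\varepsilon^2$.

No constant depends on $\lambda$. The case $\lambda=0$ therefore follows from the strong convergence $u_\lambda\to u_0$. ∎

A clipped polynomial of degree $d$ has variation at most $Cd$. Thus Theorem 2.1 also yields a bounded function $\hat u=\Pi v$ with
$$
\|u_\lambda-\hat u\|\le\varepsilon,\qquad\operatorname{Var}\hat u\le CL^c. \tag{2.8}
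$$

**Corollary 2.8.** *Under (A1)–(A3), for $0<\lambda\le1/2$,*
$$
\|u_\lambda-u_0\|\le C\lambda^{1/4}|\log\lambda|^c,\qquad\|y_\lambda-y_0\|_{L^2(0,T;H)}\le C\lambda^{3/4}|\log\lambda|^c .
$$

*Proof.* Put $w=u_\lambda-u_0$, $x=x_\lambda-x_0$ and $\mathcal E^2=\|x\|^2+\lambda\|w\|^2$. Then $\|x\|_\infty^2\le2\|x\|\|w\|\le\lambda^{-1/2}\mathcal E^2$. Apply (2.8) to $u_0$ with $\varepsilon=\lambda$. By (1.2), (1.4) and integration by parts,
$$
\mathcal E^2\le C\lambda|(u_0,w)|\le C\lambda\big(\lambda\|w\|+L^c\|x\|_\infty\big)\le CL^c\lambda^{3/4}\mathcal E.
$$
Both estimates follow, since $y_\lambda-y_0=Bx+\zeta*x$. ∎

**Remark 2.9.** The lower bound in (A3) cannot simply be deleted. Take $m=1$, $D=\Omega$ and bounds $\pm1$. Let $b_1$ be $e^{-\omega}$ times a fixed eigenfunction of $A$, and let $y_d$ be the state generated by $\sin\omega t$. Then (A1) and (A2) hold uniformly in $\omega\ge1$. However, $u_0=\sin\omega t$ requires a number of coefficients at least proportional to $\omega$ for a fixed small error.

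## 3. Computational Procedure

### 3.1. Solution Algorithm

We count real arithmetic operations and comparisons at unit cost. An *elliptic solve* is an evaluation of $(z+A)^{-1}b_i$. In this section, exponents written as $O(1)$ may depend on $M,\gamma,T,m$, but not on $\lambda$ or $\varepsilon$.

**Theorem 3.1.** *Assume (A1)–(A3). There is an algorithm which, given $\lambda\in[0,1]$ and $\varepsilon\in(0,1/2]$, returns a piecewise polynomial $v$ with $\|u_\lambda-v\|\le\varepsilon$. It uses at most $CL^{O(1)}$ operations, elliptic solves, evaluations of $y_d$ and inner products in $L^2(D)$. The solves have $\arg z=\pm3\pi/4$ and $|z|\le\varepsilon^{-O(1)}$, and are needed only to accuracy $\varepsilon^{O(1)}$.*

We first need a scalar subproblem, which is treated in Appendix A.2.

**Lemma 3.2.** *Let $f$ be a scalar piecewise polynomial with $L^{O(1)}$ pieces of degree $O(L)$ and $|f|\le\varepsilon^{-O(1)}$. Let $\varepsilon^{O(1)}\le\nu\le C$, and fix $r$. The minimizer of*
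$$
\Phi(x)=\tfrac12\|x-f\|^2+\tfrac\nu2\|x'\|^2,\qquad x(0)=0,\quad u_{a,i}\le x'\le u_{b,i},
$$
*can be approximated within $\varepsilon^r$ in $L^2$ by a piecewise polynomial of degree $L+1$, using $L^{O(1)}$ operations.*

*Proof of Theorem 3.1.* We may assume that $\varepsilon$ is small. We first compute $x_\lambda$ within $C\varepsilon^5$. For this purpose (1.4) allows us to replace $\lambda$ by $\max(\lambda,\varepsilon^{10})$.

*Step 1: a uniform contraction.* Let $\theta>0$ be a small constant. Let $\mathcal P$ be the componentwise solution map of Lemma 3.2 with $\nu=\theta\lambda$. It is a proximal map, hence nonexpansive in $L^2$. By (1.2),
$$
\mathcal Tx=\mathcal P\big(x-\theta\,\mathcal S^*(\mathcal Sx-y_d)\big)
$$
is a contraction with a factor independent of $\lambda$. Its fixed point is $x_\lambda$.

*Step 2: evaluation of $\mathcal T$.* Let $x$ have $L^{O(1)}$ pieces of degree $O(L)$, with $\|x\|\le C$. Cut the pieces to length at most $1/M$, and set $x=0$ on those shorter than $\varepsilon^{14}$. Since $x_\lambda$ is bounded, this increases $\|x-x_\lambda\|$ by at most $\varepsilon^6$.

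Each polynomial is now bounded by $\varepsilon^{-O(1)}$ on the rhombus of slope one over its interval. By Lemma 2.2 with $n=1$, the argument of $\mathcal P$ is holomorphic there, with a bound of the same form. Lemma 2.3 approximates it to any accuracy $\varepsilon^r$ from $L^{O(1)}$ point values.

By (1.3), these values are single and double integrals. We split the integrals at the breakpoints and at the diagonal, and omit neighbourhoods of length $\varepsilon^{O(1)}$ of the integrable singularities. The remaining integrands are holomorphic on the corresponding rhombi, so we may integrate their interpolants from Lemma 2.3. This leaves inner products of the $b_i$, values of $y_d$, and values $\zeta_i(t)$ with $t\ge\varepsilon^{O(1)}$.

For the last of these we use, in the spirit of [14], the formula
$$
\zeta_i(t)=\frac1{2\pi \mathrm i}\int_{\arg z=\pm3\pi/4}ze^{zt}(z+A)^{-1}b_i\,dz .
$$
We truncate at $|z|=L^2/t$ and apply Lemma 2.3 along each ray, with slope $1/2$. Each of these finitely many stages amplifies errors by at most $\varepsilon^{-O(1)}$. Together with Lemma 3.2, this evaluates $\mathcal T$ within $\varepsilon^6$ at cost $L^{O(1)}$.

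*Step 3: coarsening.* By Theorem 2.1 there is a piecewise polynomial $\hat x$, with $R\le CL^c$ pieces of degree at most $d=O(L)$, such that $\|\hat x-x_\lambda\|\le\varepsilon^5/10$. We take $d\ge L+1$.

Suppose that $\|x^j-x_\lambda\|\le\epsilon_j$, where $\epsilon_j\ge\varepsilon^5$. A fixed number of evaluations of $\mathcal T$ gives $w$ with $\|w-x_\lambda\|\le\epsilon_j/10$. Let $x^{j+1}$ have the fewest pieces among all piecewise polynomials of degree at most $d$ that use only breakpoints of $w$ and lie within $\epsilon_j/5$ of $w$. It is found in polynomial time by least squares and dynamic programming over the breakpoints. Its error is at most $\epsilon_{j+1}=\epsilon_j/2$.

The function $x^{j+1}$ has at most $2R$ pieces. Indeed, replace $\hat x$ by $w$ on every cell of $w$ that contains a breakpoint of $\hat x$ in its interior. This gives a competitor with at most $2R$ pieces. The size of the iterates thus stays bounded, and $O(L)$ rounds starting from $x^0=0$ give an approximation $\tilde x$ of the required accuracy.

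*Step 4: recovery of the control.* Let $h=\varepsilon^3$. Put $v(t)=(\tilde x(t+h)-\tilde x(t))/h$ for $t<T-h$, and $v=0$ elsewhere. By (2.8), with accuracy $\varepsilon^2$ and the original value of $\lambda$,
$$
\|v-u_\lambda\|\le C\varepsilon^5/h+C\varepsilon^2+C(L^ch)^{1/2}\le\varepsilon. \qquad∎
$$

### 3.2. Reduced Basis Approximation

As in [10], let $\mu$ range over a compact set $\mathcal D$, and let
$$
a(\cdot,\cdot;\mu)=\sum_{q=1}^{Q_a}\Theta_a^q(\mu)a^q,\qquad y_d(t;\mu)=\sum_{q=1}^{Q_{yd}}\Theta_{yd}^q(t;\mu)y_d^q .
$$
The $a^q$ are bounded, the $\Theta_a^q$ are continuous, and all coefficient functions can be evaluated at unit cost. We assume symmetry, coercivity and (A1)–(A3) uniformly in $\mu$. Constants may now also depend on the bounds for these data.

**Corollary 3.3.** *For each $\varepsilon$ there is a space $Y_N\subset Y$ of dimension $N\le CL^{Q_a+2}$ with the following property. After an offline stage, the optimal control for any $(\mu,\lambda)\in\mathcal D\times[0,1]$ is computed within $\varepsilon$ in at most $CL^{O(1)}$ operations, independently of $\dim Y$.*

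*Proof.* On the rays $\arg z=\pm3\pi/4$, use the norm $\|v\|_z^2=\|v\|_Y^2+|z|\,\|v\|^2$. The sesquilinear form $a_{z,\mu}=z(\cdot,\cdot)+a(\cdot,\cdot;\mu)$ is uniformly bounded in this norm, and $|a_{z,\mu}(v,v)|\ge\|v\|_z^2/C$.

The Neumann series for $(z+A(\mu))^{-1}b_i$ about $(z_0,\mu_0)$ therefore converges with ratio $1/2$ whenever
$$
|z-z_0|\le(1+|z_0|)/C,\qquad|\Theta_a(\mu)-\Theta_a(\mu_0)|\le1/C.
$$
The solves in Theorem 3.1 are covered by $O(L)$ such patches. Truncation after $O(L)$ terms gives, on each patch, a polynomial in $Q_a+1$ variables with $O(L^{Q_a+1})$ coefficients. This is the usual Taylor construction, see [3].

Let $Y_N$ be the span of the real and imaginary parts of all these coefficients. By Céa's lemma, Galerkin solves in $Y_N$ have the accuracy required in Theorem 3.1. Offline we store the reduced matrices and the $L^2(D)$ inner products among the basis functions, the $b_i$ and the $y_d^q$. Each online solve or inner product then costs $O(N^3)$ operations. ∎

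As with the impulse sampling of [10], no optimal control problem is solved offline.

## 4. Conclusions

For symmetric parabolic tracking problems satisfying (A1)–(A3), the optimal control has polylogarithmic descriptive and computational complexity, uniformly down to $\lambda=0$. The result allows several coupled controls, bang-bang arcs and singular arcs, and all its hypotheses concern the data.

We have not optimized the exponents. The algorithm is a complexity result: it uses general-purpose convex and semialgebraic subroutines and has not been implemented. Nonsymmetric operators and terminal costs are not treated. In the numerical example of [10] the heaters are disjoint from $D$, so (A3) fails. That example is covered once $D$ is enlarged to meet each heater.

## Appendix A. Proofs

### A.1. Proof of Lemma 2.4

Put $\Delta=n^5\bar\delta$. Apart from two end intervals of length at most $C\Delta$, we can split $J$ into at most $n$ intervals $I$ of length at least $\Delta$, whose concentric 180-fold enlargements lie in $J$ at distance at least $n\delta$ from $\partial J$.

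Fix one such $I$. Rescale time, together with $\delta$ and $\Delta$, so that $I=[-\frac1{20},\frac1{20}]$. Then $(-9,9)\subset J$, and the kernel of $\mathcal K_1$ satisfies $|k(t,s)|\le n^{-3}|\operatorname{Re}(t-s)|^{-\gamma}$.

*Step 1: weighted Fekete points.* On $I$ define
$$
w(t)=\eta+\max_{s\in I}e^{-|t-s|/\Delta}|\psi(s)| .
$$
Then $w(s)\le e^{|t-s|/\Delta}w(t)$. Choose $t_1,\dots,t_n\in I$ to maximize $\prod_{i<j}|t_i-t_j|\big/\prod_iw(t_i)$, and let $\ell_j$ be the Lagrange polynomials. Replacing $t_j$ by $t$ in this quotient shows that $w(t_j)|\ell_j(t)|\le w(t)$ on $I$.

The function $\Lambda=\sum_jw(t_j)|\ell_j|$ therefore satisfies
$$
\Lambda\le nw\ \text{ on }I,\qquad\Lambda\ge\eta\ \text{ on }\mathbb R,\qquad\Lambda(t)\ge\eta\,2^{n-1}\ \text{ for }|t|\ge\tfrac12 . \tag{A.1}
$$
We also claim that
$$
|\Lambda'|\le Cn^4\Lambda/\Delta\qquad\text{a.e. on }\mathbb R. \tag{A.2}
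$$
Each polynomial $w(t_j)\ell_j$ is bounded by $3w(t_i)$ on a subinterval of $I$ of length $\Delta$ containing $t_i$. By repeated use of Markov's inequality and Taylor expansion, its derivative is at most $Cn^2w(t_i)/\Delta$ within distance $\Delta/n^2$ of $t_i$. Since $\Lambda(t_i)=w(t_i)$, this proves (A.2) within distance $\varrho=\Delta/(Cn^3)$ of a node. Elsewhere $|\ell_j'|\le n|\ell_j|/\varrho$, which gives (A.2) again.

Since $\Delta\ge n^5\delta$, it follows from (A.2) that $E_\delta*\Lambda\le C\Lambda$.

*Step 2: a weighted remainder estimate.* Let $\mathcal I$ denote interpolation at the nodes, and put $\omega(t)=\prod_j(t-t_j)$. For $s\in(-1,1)$, let $\Gamma_s$ consist of the boundaries of the two triangles
$$
\{z:\ \pm\operatorname{Re}(z-s)\ge0,\ \ |\operatorname{Re}z|\le3,\ \ |\operatorname{Im}z|\le\tfrac n2|\operatorname{Re}(z-s)|\}.
$$
The function $k(\cdot,s)$ is holomorphic on them except at $s$, and $|k(z,s)|\le Cn^{-2}|z-s|^{-\gamma}$. For $z\in\Gamma_s$ and $x\in[-1,1]$,
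$$
|z-x|\ge(1+4/n^2)^{-1/2}|s-x|,\qquad\text{and hence}\qquad|z-x|\ge(|z-s|+|s-x|)/C .
$$
All roots of $\ell_j$ lie in $[-1,1]$, so $|\ell_j(z)|\ge|\ell_j(s)|/2$ on $\Gamma_s$.

For $|t|\le\frac12$ and almost every $s$, Hermite's formula gives
$$
k(t,s)-\mathcal Ik(\cdot,s)(t)=\frac1{2\pi\mathrm i}\int_{\Gamma_s}\frac{\omega(t)}{\omega(z)}\frac{k(z,s)}{z-t}\,dz .
$$
Now use
$$
\frac{\omega(t)}{\omega(z)(z-t)}=\frac{\ell_j(t)}{\ell_j(z)}\Big(\frac1{z-t}-\frac1{z-t_j}\Big).
$$
Integration over $\Gamma_s$ yields
$$
|k(t,s)-\mathcal Ik(\cdot,s)(t)|\,|\ell_j(s)|\le Cn^{-2}|\ell_j(t)|\big(|s-t|^{-\gamma}+|s-t_j|^{-\gamma}\big).
$$
Multiplying by $w(t_j)$, summing over $j$ and integrating in $s$, we obtain
$$
\int_{-1}^1|k(t,s)-\mathcal Ik(\cdot,s)(t)|\,\Lambda(s)\,ds\le Cn^{-2}\Lambda(t). \tag{A.3}
$$

*Step 3: relative approximation.* Let $P=\mathcal I\psi$ and $\Xi=\sup_{|t|\le1/2}|\psi-P|/\Lambda$. We have $|P|\le\Lambda$, and $\psi$ is moderate. By (A.1), $|\psi|\le(1+\Xi)\Lambda$ on all of $J$. Assumption (2.1) and Step 1 give $|g|\le C(1+\Xi)\Lambda$ on $(-1,1)$.

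Write $\psi=F_1+\int_{-1}^1k(\cdot,s)g(s)\,ds$. By Lemma 2.2(c), $F_1$ is holomorphic and moderate for $|z|\le0.9$. For $|t|\le\frac12$ we have $|\omega(t)|\le10^{1-n}|\ell_1(t)|\le10^{1-n}\Lambda(t)/\eta$. Hermite's formula on $|z|=0.9$ thus gives
$$
|F_1-\mathcal IF_1|\le C8^{-n}\eta^{-c}\Lambda\le n^{-2}\Lambda .
$$
Together with (A.3), this shows $\Xi\le Cn^{-2}(1+\Xi)$, so $\Xi\le Cn^{-2}$. By (A.1),
$$
|\psi-P|\le Cw/n\qquad\text{on }I. \tag{A.4}
$$

*Step 4: flatness.* Let $W=(|P|^2+\eta^2)^{1/2}$, and let $Z$ be the set of real parts of the at most $2n$ zeros of the polynomial $W^2$. With $d=\operatorname{dist}(t,Z)$, factorization gives
$$
W(s)\le W(t)e^{n|s-t|/d}\qquad\text{for all real }s.
$$
If $d\ge n\Delta$, the definition of $w$ and (A.4) imply $w(t)\le\eta+W(t)+Cw(t)/n$. Hence $|\psi(t)-P(t)|\le CW(t)/n$. Markov's inequality on an interval of length $d/n$ also gives $|P'(t)|\le Cn^3W(t)/d$.

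Consequently $\psi$ is flat on every subinterval of $I$ whose distance from $Z$ is at least $n\Delta$ and at least $n^4$ times its length. At most $n^c$ such intervals cover $I$ outside the $n\Delta$-neighbourhood of $Z$. That neighbourhood is covered by at most $2n$ intervals of length $2n\Delta$. Returning to the original time scale completes the proof. ∎

### A.2. Proof of Lemma 3.2

We use two classical results.

(i) A first-order sentence over the reals with a fixed number of variables can be decided in a number of operations polynomial in its length and in the degrees of its polynomials [12].

(ii) A convex function $V:[0,1]^k\to[0,V_{\max}]$ can be minimized within $\epsilon$ using a number of operations and approximate evaluations polynomial in $k$ and $\log(V_{\max}/\epsilon)$. The number of correct digits required of each evaluation is also polynomial. This is optimization from a weak membership oracle [7, Section 4.3], applied to the truncated epigraph.

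Write $[\alpha,\beta]=[u_{a,i},u_{b,i}]$. By Sturm sequences and bisection, refine the partition of $f$ into $L^{O(1)}$ cells. Each cell either is shorter than $\varepsilon^{r'}$, with $r'$ large, or has the property that neither $f'-\alpha$ nor $f'-\beta$ changes sign on it. On the short cells we require $x$ to be affine. This raises the minimum by at most $\varepsilon^{r'-O(1)}$.

Let $V$ be the minimum of $\Phi$ when the mean slope on each cell is prescribed in $[\alpha,\beta]$. This is a convex function on a cube, bounded by $\varepsilon^{-O(1)}$. It is a sum of cell problems with given endpoint values. For every feasible $x$, the minimizer $x^*$ of $\Phi$ satisfies $\frac12\|x-x^*\|^2\le\Phi(x)-\Phi(x^*)$. By (ii), it therefore suffices to solve one cell problem within any tolerance $\epsilon\le\varepsilon$, at a cost polynomial in $\log(1/\epsilon)$.

If the mean slope is $\alpha$ or $\beta$, the solution is affine. Otherwise there is a multiplier $p$ with
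$$
p'=x-f,\qquad x'=\Pi_{[\alpha,\beta]}(p/\nu),\qquad p''=x'-f'.
$$
If $f'\le\beta$, then $p$ is convex on $\{p>\nu\beta\}$. If $f'\ge\beta$, then $p$ is concave on the whole cell. In both cases $p-\nu\beta$ changes sign at most twice. The same holds for $p-\nu\alpha$.

The cell thus consists of at most five arcs. On each arc $(s_1,s_2)$, either $x'$ equals a bound or $-\nu x''+x=f$. In the latter case
$$
x'(t)=x_p'(t)+d_1e^{-(t-s_1)/\sqrt\nu}+d_2e^{-(s_2-t)/\sqrt\nu},
$$
where $x_p$ is the convolution of $f$ over the cell with $e^{-|t|/\sqrt\nu}/(2\sqrt\nu)$. The coefficient $d_j$ is a linear combination of $x-x_p$ and its derivative at $s_j$, so $|d_j|\le\varepsilon^{-O(1)}$.

Replace $x_p'$ and the exponential by the piecewise polynomials of Lemma 2.3, extended by constants on the outermost cells. These approximations are uniformly accurate, since the Lipschitz constants are $\varepsilon^{-O(1)}$. The point values of $x_p'$ are computed by quadrature as in Section 3.1.

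We obtain finitely many families of candidates for $x'$, each with at most 14 real parameters. Relax the bounds and the mean condition by a sufficiently high power of $\epsilon$. Then some relaxed-feasible candidate approximates the exact solution. Conversely, any relaxed-feasible candidate can be made feasible by clipping it and then mixing it with one of the constants $\alpha,\beta$. This changes $x$ and the cost by at most $\epsilon$.

All breakpoints are affine functions of the four switching times, so they have only polynomially many orderings. For each ordering, the cost and the mean are polynomials in the parameters. The existence of a relaxed-feasible candidate with cost below a given level is therefore a sentence covered by (i). Bisection on the level, and then on the parameters, gives the value and an approximate minimizer.

For the final output we take $\epsilon=\varepsilon^{O(1)}$ and interpolants of degree $L$. The resulting primitive has degree $L+1$. ∎
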